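# Directional Newton methods under a center Kantorovich condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the directional Newton method for one equation $F(x)=0$ in $n$ variables. We assume that $\nabla F$ has Lipschitz constant $M$ and center-Lipschitz constant $M_0$ on an explicit ball about the starting point, and that no direction makes a larger angle with the gradient than the first one does. If $M\le 2M_0$, we prove that Kantorovich's condition with $M_0$ in place of $M$ guarantees convergence. For gradient directions the same holds if $M\le 4M_0$, and for $n\ge3$ the ratio $4$ cannot be increased. For larger ratios we also weaken the criterion of Argyros; one of the new criteria does not involve $M$.

## 1. Introduction

Let $F$ be a real-valued differentiable function on a convex set $\mathcal D\subseteq\mathbb R^n$. Our subject is the computation of a zero $x^\star$ of $F$. This problem arises, for instance, when one needs a point on the intersection of two surfaces, or a feasible point for an equality constraint [1].

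The directional Newton method (DNM) of Levin and Ben-Israel [7] takes one-dimensional Newton steps along unit vectors $d_k$:

$$x_{k+1}=x_k+h_k,\qquad h_k=-\frac{F(x_k)}{\nabla F(x_k)\cdot d_k}\,d_k\qquad(k\ge0).$$

When each $d_k$ is parallel to $\nabla F(x_k)$, it is called the gradient method. Put

$$c=\frac{|\nabla F(x_0)\cdot d_0|}{\|\nabla F(x_0)\|},\qquad \eta=\|h_0\|,\qquad \beta=\frac{|F(x_0)|}{|\nabla F(x_0)\cdot d_0|^2}.$$

Let $M$ be a Lipschitz constant for $\nabla F$, and $M_0\le M$ a center-Lipschitz constant at $x_0$. Under an angle condition on the directions, convergence was proved in [7] for $M\beta\le\frac12$. Argyros [1, Theorem 2.2] replaced $M$ in this criterion by

$$\overline M=\tfrac18\Big(M+4M_0+\sqrt{M^2+8M_0M}\Big).$$

For Newton's method, Argyros and Hilout [3] later obtained the smaller constant

$$\widetilde M=\tfrac18\Big(4M_0+\sqrt{M_0M}+\sqrt{M_0M+8M_0^2}\Big).$$

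Other work on Newton's method shrinks the set on which $M$ is measured [2], or uses $M_0$ alone with a bound well below $\frac12$ [4]–[6].

Such improvements have a natural limit. For a unit vector $e$, consider $F(x)=e\cdot x-\frac12\|x\|^2-a$ with $x_0=0$ and $d_0=e$. Here $M_0=1$ and $\beta=a$, and there is no zero if $a>\frac12$. So no constant smaller than $M_0$ can replace $\overline M$ in [1]. We call

$$M_0\beta\le\tfrac12\tag{1.1}$$

the *center Kantorovich condition*. Both $\overline M$ and $\widetilde M$ exceed $M_0$ as soon as $M>M_0$.

Assuming the angle condition of [1], and that $\mathcal D$ contains an explicit ball about $x_0$, we prove the following.

1. If $M\le2M_0$, then (1.1) guarantees convergence for every admissible choice of directions (Theorem 2.3).
2. If $M\le4M_0$, then (1.1) guarantees convergence of the gradient method (Theorem 3.1).
3. If $M>4M_0$ and $n\ge3$, then it does not (Theorem 3.2).
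4. For every $M$, the constant $\overline M$ can be replaced by one below $2.37M_0$ (Theorem 2.3).

The main results are the first three. The fourth combines ideas from [1] and [3]–[6] in one majorizing sequence. For the first two we use a different argument, which follows the iterates together with a shifted copy of them. We compare the quadratic Taylor bounds at consecutive iterates through intermediate points. This device is familiar from the interpolation inequalities for smooth functions [8]; here the intermediate points are joined by a segment on which the center-Lipschitz condition is used.

All norms are Euclidean, and $\overline U(x,R)$ denotes a closed ball. If some $F(x_k)$ vanishes, the sequence is constant from there on. We disregard this trivial case in the proofs.

## 2. Semilocal convergence analysis

We use the following hypotheses.

**(H1)** $F:\mathcal D\to\mathbb R$ is differentiable, $x_0\in\mathcal D$, $F(x_0)\ne0$ and $\nabla F(x_0)\cdot d_0\ne0$.

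**(H2)** There are constants $0<M_0\le M$ such that, for $x,z\in\mathcal D$,
$$\|\nabla F(x)-\nabla F(x_0)\|\le M_0\|x-x_0\|,\qquad \|\nabla F(x)-\nabla F(z)\|\le M\|x-z\|.$$

**(H3)** The unit vectors $d_k$ satisfy $|\nabla F(x_k)\cdot d_k|\ge c\,\|\nabla F(x_k)\|$.

Define
$$M_1=\tfrac18\Big(4cM_0+\sqrt{M_0M}+\sqrt{M_0M+8cM_0^2}\Big),\qquad M_2=\tfrac12\big(2+c+\sqrt{2+c}\big)M_0 .$$

Two lemmas are needed. Both are proved in the appendix.

**Lemma 2.1.** *Let $L_0=M_0\beta/\eta$ and $L=M\beta/\eta$, and suppose that $\min\{M_1,M_2\}\,\beta\le\frac12$. Then the sequence*
$$r_0=0,\quad r_1=\eta,\quad r_{k+1}=r_k+\frac{(r_k-r_{k-1})\min\{L(r_k-r_{k-1}),\,L_0(r_k+3r_{k-1})\}}{2(1-cL_0r_k)}$$
*satisfies $cL_0r_k<1$ and increases to a limit $r^\star\le1/(cL_0)$. The last inequality is strict if the hypothesis is strict.*

**Lemma 2.2.** *Let $\frac89<c\le1$, $\kappa=c^2/(2-c^2)$ and $V>0$. Let $g=(\gamma,q)$ and $h=(s,\Delta)$ be vectors of $\mathbb R\times\mathbb R^{n-1}$ with*
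$$\gamma\ge V,\qquad g\cdot h=\tfrac12\kappa V^2\ge c\|g\|\|h\|,\qquad\|h\|\ge0.36V .$$
*Put $\sigma=sV^2/\gamma^2$, $A=\Delta-q/4$, and*
$$Q_1=\|A\|^2,\qquad Q_2=\tfrac9{17}\|\Delta-\tfrac59A\|^2+\tfrac59\|A\|^2.$$
*Then $\frac15V\le s\le\frac{\kappa(1+c)}{4c}V$, and there is $\theta\in(0,\frac43s]$ such that*
$$2\|h\|^2-2\sigma(V+s-\gamma)+\sigma^2+2Q_j\le2\theta(V-s)-\theta^2/\kappa\qquad(j=1,2).\tag{2.1}$$

Our theorem for general directions is the following.

**Theorem 2.3.** *Assume (H1)–(H3) and $\overline U(x_0,R)\subseteq\mathcal D$, where one of the following holds:*

*(a) $\min\{M_1,M_2\}\,\beta\le\frac12$ and $R=r^\star$;*

*(b) $\max\{M_0,M/2\}\,\beta\le\frac12$ and $R=2\eta/c$.*

*Then (DNM) is well defined, stays in $\overline U(x_0,R)$ and converges to a zero $x^\star$ of $F$. If $\|x^\star-x_0\|<R$, then $\nabla F(x^\star)\ne0$. In case (a),*
$$\|h_k\|\le r_{k+1}-r_k,\qquad\|x_k-x^\star\|\le r^\star-r_k,\tag{2.2}$$
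*and in case (b),*
$$\|h_k\|\le(4/5)^k\eta,\qquad\|x_k-x^\star\|\le5(4/5)^k\eta.\tag{2.3}$$
*If the inequality assumed in (a) or (b) is strict, then $M_0R<\|\nabla F(x_0)\|$ and the convergence is quadratic:*
$$\|h_{k+1}\|\le\frac{M\|h_k\|^2}{2c\,(\|\nabla F(x_0)\|-M_0R)}.\tag{2.4}$$

*Proof.* By (H2),
$$|F(z)-F(x)-\nabla F(x)\cdot(z-x)|\le\tfrac M2\|z-x\|^2,\tag{2.5}$$
where $M_0$ may replace $M$ if $x=x_0$. Since $\nabla F(x_k)\cdot h_k=-F(x_k)$, this and (H3) give
$$|F(x_{k+1})|\le\tfrac M2\|h_k\|^2,\qquad\|h_k\|\le\frac{|F(x_k)|}{c\|\nabla F(x_k)\|}.\tag{2.6}$$
We shall also use the Cauchy–Schwarz inequality in the form
$$\frac{\|p_1+p_2\|^2}{\alpha_1+\alpha_2}\le\frac{\|p_1\|^2}{\alpha_1}+\frac{\|p_2\|^2}{\alpha_2}\qquad(\alpha_1,\alpha_2>0).\tag{2.7}$$

In both cases $M_0R\le\|\nabla F(x_0)\|$, strictly so if the hypothesis is strict. Moreover, $\|\nabla F(x)\|\ge\|\nabla F(x_0)\|-M_0\|x-x_0\|$. In view of (2.6), it is therefore enough to show that the iterates exist, stay in the ball and obey the stated bounds on $\|h_k\|$.

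**Case (a).** Suppose that $\|h_i\|\le r_{i+1}-r_i$ for $i<k$. We have
$$F(x_k)=\int_0^1\big(\nabla F(x_{k-1}+\tau h_{k-1})-\nabla F(x_{k-1})\big)\cdot h_{k-1}\,d\tau .$$
Estimate the integrand once directly, and once after inserting $\nabla F(x_0)$. This gives
$$|F(x_k)|\le\tfrac12(r_k-r_{k-1})\min\{M(r_k-r_{k-1}),\,M_0(r_k+3r_{k-1})\}.$$
Also $c\|\nabla F(x_k)\|\ge|\nabla F(x_0)\cdot d_0|(1-cL_0r_k)>0$. Hence $\|h_k\|\le r_{k+1}-r_k$, and the induction is complete.

**Case (b).** Increase $M_0$ to $1/(2\beta)$ and $M$ to $1/\beta$. The method is invariant under similarities of $\mathbb R^n$ and under multiplication of $F$ by a nonzero constant. So we may assume
$$x_0=0,\quad\nabla F(0)=e=(1,0)\in\mathbb R\times\mathbb R^{n-1},\quad M_0=1,\quad M=2,\quad F(0)=-\tfrac12c^2 .$$
Then $\eta=c/2$ and $R=1$. With $u(x)=1-\|x\|$, we have $\nabla F(x)\cdot e\ge u(x)$.

*Step 1: short steps.* Call $h_k$ *short* if $u(x_k)>0$ and
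$$\|h_k\|\le0.405\min\{c,\tfrac89\}\,u(x_k).$$
In that case $u(x_{k+1})\ge0.64\,u(x_k)$, and (2.6) gives
$$\|h_{k+1}\|\le\frac{\|h_k\|^2}{0.64\,c\,u(x_k)}\le0.64\|h_k\|.$$
So all later steps are short, and each is at most $0.64$ times as long as its predecessor.

Since $|F(x_1)|\le c^2/8$ and $u(x_1)=1-c/2$,
$$\|h_1\|\le\frac{c\,u(x_1)}{2(2-c)^2}\le\frac\eta2 .$$
If $c\le\frac89$, then $h_1$ is short and we are done. From now on $c>\frac89$, so that a short step is one with $\|h_k\|\le0.36\,u(x_k)$.

*Step 2: a change of sign is followed by a short step.* Suppose that $u(x_k)>0$ and
$$-\tfrac12c^2u(x_k)^2\le F(x_k)<0<F(x_{k+1}).$$
By (2.6), $\rho=\|h_k\|$ satisfies $\rho\le\frac12c\,u(x_k)$ and $2\rho^2\le|F(x_k)|$. Use (2.5) to bound $F(x_{k+1}-0.3h_k)$ above from $x_k$ and below from $x_{k+1}$. We obtain
$$F(x_{k+1})\le0.3\rho\|\nabla F(x_{k+1})\|+0.58\rho^2-0.3|F(x_k)|\le0.3\rho\|\nabla F(x_{k+1})\|.$$
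Thus $\|h_{k+1}\|\le0.3\rho/c\le0.3\,u(x_{k+1})$. So $h_{k+1}$ is short, and $\|h_{k+1}\|\le\rho/2$. Taking $k=0$ settles the case $F(x_1)>0$. We may therefore assume $F(x_1)<0$.

*Step 3: an invariant.* For an iterate $x$ with step $h$, write
$$x=(t,y),\qquad g=\nabla F(x)=(\gamma,q),\qquad h=(s,\Delta),\qquad b=y+\tfrac14q .\tag{2.8}$$
Primes refer to the next iterate, and
$$\xi=b'-b=\Delta+\tfrac14(q'-q).$$
Let $\kappa$ be as in Lemma 2.2 and $V_*=\frac12\sqrt{2-c^2}$. If $F(x)<0$, define $V>0$ by $F(x)=-\frac12\kappa V^2$, and consider the property
$$t\ge\tfrac12c^2,\qquad V\le V_*,\qquad t+V+\max\Big\{\frac{\|y\|^2}{2t},\frac{2\|b\|^2}{3t}\Big\}\le1.\tag{2.9}$$
As $\|x\|\le t+\|y\|^2/(2t)$ and $\kappa\le c^2$, it implies
$$\gamma\ge u(x)\ge V,\qquad|F(x)|\le\tfrac12c^2u(x)^2,\qquad\|h\|\le\tfrac12cV.\tag{2.10}$$

We verify (2.9) at $x_1$, where $t=c^2/2$ and $\|y\|^2/(2t)=(1-c^2)/4$. Put $p=q+y$ and $Z=x_1-(0,p/3)$. Since $\|x_1\|\le\frac12$ and $\|p\|\le1$, the point $Z$ lies in the unit ball. By (2.5) at $x_0$ and at $x_1$,
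$$-\tfrac12\|Z\|^2\le F(Z)\le F(x_1)-\tfrac13q\cdot p+\tfrac19\|p\|^2 .$$
This gives $\kappa V^2\le\kappa V_*^2-\frac13\|p\|^2$. Since $\kappa V_*\le t$,
$$V+\frac{\|p\|^2}{6t}\le V_*\le\frac{3-c^2}4=1-t-\frac{\|y\|^2}{2t}.$$
Now $b=\frac34y+\frac14p$, so (2.7) with weights $\frac98t$ and $\frac38t$ yields
$$\frac{2\|b\|^2}{3t}\le\frac{\|y\|^2}{2t}+\frac{\|p\|^2}{6t}.$$
This proves (2.9) at $x_1$.

*Step 4: propagation.* Let $x$ satisfy (2.9), let $h$ not be short, and let $F(x')<0$. We claim that $x'$ satisfies (2.9) and that $V'\le\frac45V$.

By (2.10) and (H3), Lemma 2.2 applies. Since $(1+c)^2\le2(1+c^2)\le4c^2(2-c^2)$, it gives
$$0<\sigma\le s\le\frac{c(1+c)}{8\sqrt{2-c^2}}\le\frac{c^2}4\le\frac t2 .$$
For $\zeta\in\{0,\xi/2\}$, put
$$Z_-=(t'-\sigma,\,y'-\zeta),\qquad Z_+=(t',\,y'-\zeta).$$
As $\|q'-q\|\le2\|h\|$, we have $\|\Delta-\zeta\|\le\|h\|$. Hence $\|Z_\pm-x\|\le\sqrt2\|h\|\le V$, and both points lie in the unit ball. By (2.5),
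$$F(Z_-)\ge-\gamma\sigma-q\cdot\zeta-(s-\sigma)^2-\|\Delta-\zeta\|^2,\qquad F(x')\ge F(Z_+)+q'\cdot\zeta-\|\zeta\|^2 .$$
Note that $y'-\zeta=b+A-\zeta$. At the point $(\tau,y'-\zeta)$ of the segment $[Z_-,Z_+]$, inequalities (2.7) and (2.9) give
$$\nabla F\cdot e\ge1-\tau-\frac{\|y'-\zeta\|^2}{2\tau}\ge V-(\tau-t)-\frac{\|A-\zeta\|^2}{2\tau-\frac32t}.$$
Here $t\le\tau\le\frac32t$, and $\int_t^{3t/2}(2\tau-\frac32t)^{-1}d\tau=\frac12\log3<\frac59$. Therefore
$$F(Z_+)-F(Z_-)\ge\sigma(V-s+\tfrac12\sigma)-\tfrac59\|A-\zeta\|^2 .$$
Adding the three estimates, we find
$$F(x')\ge-\|h\|^2+\sigma(V+s-\gamma)-\tfrac12\sigma^2+\Gamma(\zeta),$$
where
$$\Gamma(\zeta)=(4\xi-2\Delta)\cdot\zeta-2\|\zeta\|^2-\tfrac59\|A-\zeta\|^2.$$
Let $E_1=\frac49\|A\|^2$ and $E_2=\frac89\|\xi\|^2$. Then $\Gamma(0)=E_1-Q_1$, and
$$\Gamma(\xi/2)=E_2+\tfrac{17}{36}\|\xi\|^2-(\Delta-\tfrac59A)\cdot\xi-\tfrac59\|A\|^2\ge E_2-Q_2 .$$
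By (2.1), $\kappa V'^2+2E_j\le2\theta(V-s)-\theta^2/\kappa$ for $j=1,2$. Since $2\theta V'\le\kappa V'^2+\theta^2/\kappa$ and $\theta\le\frac43s$, we conclude that
$$V'+\max\Big\{\frac{\|A\|^2}{3s},\frac{2\|\xi\|^2}{3s}\Big\}\le V-s\le\tfrac45V.\tag{2.11}$$
Finally, $y'=b+A$, $b'=b+\xi$ and $\frac32t+3s\le2t'$. So (2.7) gives
$$\frac{\|y'\|^2}{2t'}\le\frac{2\|b\|^2}{3t}+\frac{\|A\|^2}{3s},\qquad\frac{2\|b'\|^2}{3t'}\le\frac{2\|b\|^2}{3t}+\frac{2\|\xi\|^2}{3s}.$$
Together with (2.9) and (2.11), this proves the claim.

*Step 5: conclusion.* Property (2.9) persists until a short step or a change of sign occurs, if either ever does. Up to that point,
$$\|h_k\|\le\tfrac12c\,(4/5)^{k-1}V_*\le(4/5)^k\eta.$$
By (2.10), Steps 1 and 2 cover all later iterates and preserve this bound. $\square$

**Remark 2.4.** Case (a) contains [1, Theorem 2.2]. Indeed, $M_1\le\widetilde M\le\overline M$, and $M_1<\widetilde M$ when $c<1$. If $\{t_k\}$ is the majorizing sequence of [1], induction gives $r_{k+1}-r_k\le t_{k+1}-t_k$. So our ball is no larger than the one used there, and (2.2) implies the error bounds given there. Furthermore, $M_2<2.37M_0$, whereas $\overline M/M_0$ and $\widetilde M/M_0$ are unbounded.

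Case (b) shows that for $M\le2M_0$, the smallest constant independent of $c$ that can replace $\overline M$ is exactly $M_0$, the radius being taken as $2\eta/c$. For $c\le\frac89$, the inequality in (b) implies the one in (a). So the radius $2\eta/c$ is needed only when it is less than $\frac94\eta$.

## 3. Special cases and applications

When $c=1$, hypothesis (H3) says that (DNM) is the gradient method
$$x_{k+1}=x_k-\frac{F(x_k)}{\|\nabla F(x_k)\|^2}\,\nabla F(x_k).$$
For this method we can double the admissible ratio $M/M_0$. Put
$$M_3=\max\Big\{M_0,\ \tfrac14\big(2M_0+\sqrt{M_0M}\big)\Big\},\qquad\mu=\min\{1,\,4M_0/M\}.$$
Note that $M_3=M_0$ for $M\le4M_0$, and that $M_3<\widetilde M$ whenever $M>M_0$.

**Theorem 3.1.** *Assume (H1)–(H3) with $c=1$. Suppose that $M_3\beta\le\frac12$ and $\overline U(x_0,R)\subseteq\mathcal D$, where $R=(1+\sqrt\mu)\eta\le2\eta$. Then the gradient method is well defined, stays in $\overline U(x_0,R)$ and converges to a zero $x^\star$ of $F$, with*
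$$\|h_k\|\le(2/3)^k\eta,\qquad\|x_k-x^\star\|\le3(2/3)^k\eta .$$
*If $\|x^\star-x_0\|<R$, then $\nabla F(x^\star)\ne0$. If $M_3\beta<\frac12$, then $M_0R<\|\nabla F(x_0)\|$ and (2.4) holds.*

*Proof.* Replace $M$ by $\max\{M,4M_0\}$, and rescale so that $M=4$, $M_0=\mu$ and $\|\nabla F(x_0)\|=1$. The hypothesis becomes $(\mu+\sqrt\mu)\eta\le1$, that is,
$$R\le1+(1-\mu)\eta.\tag{3.1}$$
In particular $\mu R\le1$, strictly so if the hypothesis is strict. As before, it suffices to show that the iterates exist, stay in the ball and satisfy the bound on $\|h_k\|$.

Choose the sign of $F$ so that $F(x_1)<0$. Choose coordinates in which $\nabla F(x_0)=e=(1,0)$ and $x_1=\eta e$. Then $x_0$ is $0$ or $2\eta e$. The function
$$u(x)=R-\max\{\|x-x_0\|,\eta\}$$
has Lipschitz constant $1$, and (3.1) gives $\nabla F(x)\cdot e\ge u(x)$ on $\overline U(x_0,R)$.

Let $S$ be the set of points $X=(\tau,Y)$ with $\tau\ge\eta$ and $\|X\|\le R$. On $S$ we have $\|X-x_0\|\le\|X\|$. Hence $S\subseteq\overline U(x_0,R)$, and for $X\in S$,
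$$u(X)\ge R-\|X\|,\qquad\|\nabla F(X)-e\|\le\|X\|-(1-\mu)\eta .$$
For any vector $W=(1,W_\perp)$, it follows from (3.1) and the arithmetic-geometric mean inequality that
$$\nabla F(X)\cdot W\ge R-\|X\|\|W\|\ge R-\tau-\frac{\|Y\|^2}{2\tau}-\frac\tau2\|W_\perp\|^2.\tag{3.2}$$

*Step 1: an invariant.* We use the notation (2.8). For an iterate with $F(x)=-\frac12v^2$, $v>0$, consider the property
$$t\ge\eta,\qquad t+v+\max\Big\{\frac{\|y\|^2}{2t},\frac{4\|b\|^2}{5t}\Big\}\le R.\tag{3.3}$$
It implies
$$\|x\|\le R-v,\qquad\gamma\ge u(x)\ge v,\qquad\|h\|\le\tfrac12v,\qquad v\le\eta\le t.\tag{3.4}$$

At $x_1$ we have $y=0$, $b=q/4$ and $\|q\|\le\mu\eta$, so $Z=(\eta,-q/5)$ lies in $S$. By (2.5) at $x_0$ and at $x_1$,
$$-\tfrac\mu2\big(\eta^2+\tfrac1{25}\|q\|^2\big)\le F(Z)\le F(x_1)-\tfrac3{25}\|q\|^2 .$$
Thus $v^2\le\mu\eta^2-\frac{16}5\|b\|^2$, whence $v\le\sqrt\mu\,\eta-8\|b\|^2/(5\eta)$. So $x_1$ satisfies (3.3).

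*Step 2: propagation.* Let $x$ satisfy (3.3), and let $F(x')<0$. We claim that $x'$ satisfies (3.3) and that $v'\le\frac23v$.

We have $h=\lambda g$ with $\lambda=v^2/(2\|g\|^2)$. Put
$$\sigma=\lambda v,\qquad\varepsilon=\sigma/t',\qquad N=y'-b-\tfrac12\xi .$$
Using (3.4), we get
$$\sigma v=2\|h\|^2,\quad\sigma\gamma=sv,\quad 2s^2/v\le\sigma\le s\le\tfrac12v,\quad t'\le\tfrac32t,\quad\varepsilon\le\tfrac13.\tag{3.5}$$
Consider the points
$$Z_-=\big(t'-\sigma,\ b+(1-\varepsilon)N\big),\qquad Z_+=\big(t',\ b+(1+\varepsilon)N\big).$$
The second component of $Z_\pm-x$ is $(1\pm\varepsilon)(\Delta-\frac12\xi)\mp\frac14\varepsilon q$. Since $\|\Delta-\frac12\xi\|\le\|h\|$ and $\varepsilon\|q\|\le\|\Delta\|$, its norm is at most $\frac{19}{12}\|h\|$. Hence $\|Z_\pm-x\|\le2\|h\|\le v$, and $[Z_-,Z_+]\subseteq S$.

Apply (2.5) at $x$ and at $x'$, using the identities $q-4\Delta=-4N-2\xi$ and $q'=2\xi-4N$. This gives
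$$F(Z_-)\ge-2\|h\|^2+\sigma(4s-\gamma)-2\sigma^2+\tfrac12\|\xi\|^2+2\xi\cdot N+(4\varepsilon-2\varepsilon^2)\|N\|^2,$$
$$F(x')\ge F(Z_+)+\tfrac12\|\xi\|^2-2\xi\cdot N+(4\varepsilon-2\varepsilon^2)\|N\|^2 .$$
The segment $[Z_-,Z_+]$ has direction $W=(1,2N/t')$. On it $Y=b+\nu N$, where $\nu$ runs linearly from $1-\varepsilon$ to $1+\varepsilon$. By (2.7) with weights $\frac54t$ and $\frac34t$, and since $t'\le\frac32t$,
$$\frac{\|Y\|^2}{2\tau}\le\frac{4\|b\|^2}{5t}+\frac{2\nu^2\|N\|^2}{t'}.$$
Integrating (3.2) and using (3.3), we obtain
$$F(Z_+)-F(Z_-)\ge\sigma(v-s+\tfrac12\sigma)-(4\varepsilon+\tfrac23\varepsilon^3)\|N\|^2 .$$

Add the three estimates, and put $E=\|\xi\|^2+\frac52\varepsilon\|N\|^2$. Since $4-4\varepsilon-\frac23\varepsilon^2\ge\frac52$, the relations (3.5) yield
$$v'^2+2E\le2sv-3s^2+3(s-\sigma)^2.\tag{3.6}$$
Let $\alpha=s/v\le\frac12$. Then $0\le s-\sigma\le\alpha(v-2s)\le v/8$. So the right side of (3.6) is at most $(\frac13+\frac3{64})v^2$, which proves $v'\le\frac23v$.

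Since $1-3\alpha^2\ge(1-2\alpha^2)^2$, the right side of (3.6) is also at most
$$(v-s)^2-(1-2\alpha^2)^2(v-2s)^2=2\theta(v-s)-\theta^2,$$
where $\theta=s\,(1+2\alpha(1-2\alpha))\in[s,\frac54s]$. As $2\theta v'\le v'^2+\theta^2$, we get $v'+4E/(5s)\le v-s$. Therefore $t'+v'\le t+v$, and
$$t'+v'+\frac{4\|b\|^2}{5t}+\frac{4E}{5s}\le R.\tag{3.7}$$

By (2.7), $\|b'\|^2/t'\le\|b\|^2/t+\|\xi\|^2/s$. So (3.7) gives the bound on $b'$ required in (3.3). For $y'$ there are two cases.

If $\lambda\le\frac14$, then $y'=(1-4\lambda)y+4\lambda b$ is a convex combination of $y$ and $b$. Hence
$$\frac{\|y'\|^2}{2t'}\le R-t-v\le R-t'-v'.$$

If $\lambda>\frac14$, then $\sigma/s=v/\gamma\ge\sqrt{2\lambda}>\frac23$. We have $y'=b+\frac12\xi+N$ and $\frac54t+\frac5{16}s+\frac34t'\le2t'$. So (2.7) gives
$$\frac{\|y'\|^2}{2t'}\le\frac{4\|b\|^2}{5t}+\frac{4\|\xi\|^2}{5s}+\frac{4\|N\|^2}{3t'}\le\frac{4\|b\|^2}{5t}+\frac{4E}{5s},$$
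and (3.7) applies again. This proves the claim.

*Step 3: a change of sign.* Let $x_k=x$ satisfy (3.3), and let $F(x')>0$. Put $\rho=\|h\|$. By (3.4), $u(x)\ge2\rho$ and $g\cdot h\ge2\rho^2$. In particular $u(x')>0$, so $h'$ is defined. Let $\rho'=\|h'\|$.

Comparing the two bounds (2.5) at the midpoint of $[x,x']$ gives
$$F(x')\le F(x)+\tfrac12(g+g')\cdot h+\rho^2\le\tfrac12g'\cdot h .$$
As $h'=-F(x')g'/\|g'\|^2$, it follows that $h\cdot h'\le-2\rho'^2$. Hence $\rho'\le\rho/2$, and
$$\|h+h'\|^2\le\rho^2-3\rho'^2\le(2\rho-3\rho')^2 .$$
Thus $u(x_{j+1})\ge3\|h_j\|$ for $j=k+1$. Whenever this inequality holds, (2.6) gives $\|h_{j+1}\|\le\frac23\|h_j\|$, and then
$$u(x_{j+2})\ge3\|h_j\|-\|h_{j+1}\|\ge3\|h_{j+1}\|.$$
So it holds for all $j>k$.

Until a change of sign occurs, Steps 1 and 2 keep the iterates in the ball and give $\|h_k\|\le\frac12(2/3)^{k-1}\eta$ for $k\ge1$. Afterwards, Step 3 keeps them in the ball, and each step is at most $\frac23$ times as long as its predecessor. $\square$

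The ratio $4$ is optimal. Beyond it, the iterates can oscillate across a ridge of $F$ while drifting downhill along the ridge.

**Theorem 3.2.** *Let $K>4$ and $n\ge3$. There is $F\in C^\infty(\mathbb R^n)$ which satisfies (H2) on $\mathbb R^n$ with $x_0=0$, $M_0=1$ and $M=K$, such that $\|\nabla F(0)\|=1$ and $0<|F(0)|<\frac12$, but the gradient method started at $0$ does not converge to a zero of $F$.*

*Proof.* It suffices to take $n=3$.

*Step 1: three functions on the plane.* Fix $K'\in(4,K)$. The function $1-K'\operatorname{dist}(z,\mathbb Z)$ has mean $1-K'/4<0$. Mollifying it slightly and adding a small constant, we get a smooth $1$-periodic function $p$ with $p(0)=1$, $|p'|\le K'$ and mean $-a<0$. Then $P(z)=\int_0^z(p+a)$ is periodic.

Choose smooth functions on $\mathbb R$ as follows:

- $\phi$ is nondecreasing, equal to $0$ on $(-\infty,\frac13]$ and to $1$ on $[\frac23,\infty)$, and $\omega(z)=\int_0^z\phi$;
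- $B'$ has compact support, $B'(0)=2$, $B'(1)=-2$ and $|B''|\le K'$;
- $\psi$ is supported in $[-1,1]$, and $\psi(z)=z$ near $0$.

For $\varepsilon>0$, an integer $m\ge2/\varepsilon$ and $Y=(Y_1,Y_2)$, set
$$\begin{aligned}
G_0(Y)&=1-a\varepsilon\,\omega(Y_2-1),\\
G_1(Y)&=C_1+B(Y_1)-a\varepsilon\,\omega(Y_2+1)+\varepsilon^2P\big(Y_2/\varepsilon-\tfrac12\phi(Y_1)\big),\\
G_2(Y)&=C_2+G_0(Y)+a\varepsilon\,\psi(Y_2-m\varepsilon).
\end{aligned}$$
The Hessian of $G_1$ is $\operatorname{diag}(B'',p')+O(\varepsilon)$. The first and second derivatives of $G_0$ and $G_2$ are $O(\varepsilon)$ and vanish for $Y_2\le1$. These bounds are uniform in $Y$ and $m$. Fix $\varepsilon$ so small that all three Hessians have norm at most $(K+K')/2$, and
$$\|\nabla G_0(Y)\|\le\|Y\|,\qquad\|\nabla G_2(Y)\|\le\|Y\|.\tag{3.8}$$

The differences and the gradients of the $G_i$ are bounded uniformly in $m$. We can therefore fix $C_1$, $C_2$ and $C$, independently of $m$, so that $G_0\le G_1\le G_2$ and $\|\nabla G_i\|^2\le C$.

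For integers $j\ge0$,
$$\nabla G_1(0,j\varepsilon)=(2,\varepsilon),\qquad\nabla G_1\big(1,(j+\tfrac12)\varepsilon\big)=(-2,\varepsilon).$$
So $2m$ applications of the map $Y\mapsto Y+\frac12\nabla G_1(Y)$ carry $0$ to $Y^*=(0,m\varepsilon)$. The function $G_2$ is constant near $Y^*$, and $G_2(Y^*)\to-\infty$ as $m\to\infty$.

Take a smooth nondecreasing $\Lambda$ with $\Lambda(0)=0$, with $\Lambda'$ supported in $[\frac14,2]$, and with $\Lambda'\ge2C$ on $[\frac12,1]$. Then fix $m$ so that $G_2(Y^*)+\sup\Lambda\le-3$.

*Step 2: the function $F$.* Let $\tau_j=1-2^{-j}$, $\phi_j(t)=\phi(2^{j+1}(t-\tau_j))$, and
$$G(t,Y)=G_0+\phi_1(t)(G_1-G_0)+\phi_{2m+1}(t)(G_2-G_1)+\Lambda(t).$$
For each $t$, the function $G-\Lambda$ is a convex combination of the $G_i$. It equals $G_0$ for $t\le\tau_1$, equals $G_1$ for $\tau_2\le t\le\tau_{2m+1}$, and equals $G_2$ for $t$ in a neighborhood of $[\tau_{2m+2},\infty)$. Moreover $\partial_tG\ge\Lambda'\ge0$, and the first and second derivatives of $G$ are bounded.

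For small $\delta>0$, let $\chi$ be a mollification of $\max\{1-t,0\}$ that agrees with it for $|t-1|\ge\delta$. Thus $-1\le\chi'\le0$. Define
$$F(t,y)=-\tfrac12+\int_0^t\chi+\delta^2G(t,y/\delta).$$
Then $F(0)=-\frac12+\delta^2$ and $\nabla F(0)=e$. The Hessian of $F$ has norm at most $(K+K')/2+O(\delta)$, which is at most $K$ for small $\delta$.

With $Y=y/\delta$, the center-Lipschitz condition reads
$$(1-\chi-\delta^2\partial_tG)^2+\delta^2\|\nabla_YG\|^2\le t^2+\delta^2\|Y\|^2.\tag{3.9}$$
For $t\le\frac14$ it follows from (3.8). For $t\ge\frac14$ we have $\frac14\le1-\chi\le t$. So once $\delta^2\partial_tG\le\frac14$, the first term in (3.9) is at most $t^2-t\delta^2\partial_tG$. Then (3.9) follows from $t\,\partial_tG\ge C$ when $t\in[\frac12,1]$, and from (3.8) otherwise.

*Step 3: the iterates.* For $t<1-\delta$, a step of the gradient method is
$$(t,Y)\mapsto\big(t+\lambda(1-t+\delta^2\partial_tG),\ Y+\lambda\nabla_YG\big),$$
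where
$$\lambda=\frac{\frac12(1-t)^2-\delta^2G}{(1-t+\delta^2\partial_tG)^2+\delta^2\|\nabla_YG\|^2}.$$
These expressions are continuous in $(\delta,t,Y)$ at points with $\delta=0$ and $t<1$, and there $\lambda=\frac12$. For $\delta=0$, the orbit of the origin passes through $(\tau_1,0)$ and $(\tau_2,0)$. It reaches $(\tau_{2m+2},Y^*)$ after $2m$ further steps.

Hence, for small $\delta$, the iterate $x_{2m+2}=(\bar t,\bar y)$ exists, and $(\bar t,\bar y/\delta)$ is as close to $(\tau_{2m+2},Y^*)$ as we wish. On the half-line $\{(t,\bar y):t\ge\bar t\}$ we then have
$$\nabla_yF=0,\qquad\partial_tF\ge0,\qquad F\le2\delta^2-3\delta^2<0 .$$
Every later step is either undefined or stays on this half-line, where $F\le-\delta^2$. $\square$

Thus, for $n\ge3$, condition (1.1) guarantees convergence of the gradient method for all $F$ satisfying (H1), (H2) and $\overline U(x_0,2\eta)\subseteq\mathcal D$ **if and only if $M\le4M_0$**.

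**Example 3.3.** Let $\mathcal D=\overline U(0,1)$ and $x_0=0$. For a unit vector $e$, $a>0$ and $m\ge2$, let
$$F(x)=e\cdot x-\frac{\|x\|^{m+1}}{m+1}-a .$$
The smallest constants on $\mathcal D$ are $M_0=1$ and $M=m$, and $\beta=a/c^2$. Under each of our criteria, the required ball lies in $\mathcal D$. The table gives the largest $a$ admitted for the gradient method with these constants, truncated to three decimals.

| $m$ | using $M$ [7] | using $\overline M$ [1] | using $\widetilde M$ [3] | Theorems 2.3, 3.1 |
|---|---|---|---|---|
| 2 | 0.250 | 0.381 | 0.466 | 0.500 |
| 4 | 0.125 | 0.267 | 0.422 | 0.500 |
| 16 | 0.031 | 0.101 | 0.310 | 0.333 |
| 400 | 0.001 | 0.004 | 0.090 | 0.211 |

For $m=2$, Theorem 2.3(b) gives convergence for all directions satisfying (H3) whenever $a\le c^2/2$.

**Remark 3.4.** The proofs of Theorems 2.3 and 3.1 do not depend on the dimension. They hold in any real Hilbert space, split as $\mathbb Re\oplus e^\perp$.

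For $n\ge3$, the largest ratio $M/M_0$ for which (1.1) suffices for *all* directions satisfying (H3) lies between $2$ and $4$. We have not determined it. Nor do we claim that our criteria are optimal for a fixed $c<1$, or for $M>4M_0$.

## Appendix

*Proof of Lemma 2.1.* Put
$$K=M/M_0,\quad\tau_k=L_0r_k,\quad\delta_k=\tau_{k+1}-\tau_k,\quad w_k=1-c\tau_k,\quad\varphi_k=w_k\delta_k .$$
Then $\tau_1=M_0\beta$, $\varphi_1=\frac12\tau_1^2$ and
$$\varphi_{k+1}=\tfrac12\delta_k\min\{K\delta_k,\,4\tau_k+\delta_k\}.$$

Suppose that $M_1\beta\le\frac12$. Then $w_1>0$, and $\nu=\tau_1/w_1$ is at most $4/(\sqrt K+\sqrt{K+8c})$. Equivalently, $c\nu^2+\sqrt K\nu\le2$. Let $\ell_k=\varphi_k/w_k^2$. Since $\ell_1=\nu^2/2$, we get $c\ell_1<1$ and
$$\chi:=\frac{K\ell_1}{2(1-c\ell_1)^2}\le1.$$
We also have
$$w_{k+1}=(1-c\ell_k)w_k,\qquad\ell_{k+1}\le\frac{K\ell_k^2}{2(1-c\ell_k)^2}.$$
By induction, $w_k>0$ and $\ell_{k+1}\le\chi\ell_k$ for all $k\ge1$. If $M_1\beta<\frac12$, then $\chi<1$, and so $\lim w_k=w_1\prod_{k\ge1}(1-c\ell_k)>0$.

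Suppose instead that $M_2\beta\le\frac12$, and put $a=2+c$. Then $(a+\sqrt a)\tau_1\le1$. So the inequalities
$$a\tau_k\le1,\qquad\varphi_k\le\frac{(1-a\tau_k)^2}{2a}$$
hold for $k=1$. If they hold for $k$, then $\delta_k\le(1-a\tau_k)/(2a)$, so $a\tau_{k+1}\le1$. Moreover,
$$\varphi_{k+1}\le\varphi_k-(1-a\tau_k)\delta_k+\tfrac12\delta_k^2\le\frac{(1-a\tau_{k+1})^2}{2a}.$$
Thus $\tau_k\le1/a<1/c$ for all $k$. $\square$

*Proof of Lemma 2.2.* By homogeneity we take $V=1$. Put
$$\rho=\|h\|,\quad\delta=\|\Delta\|,\quad z=1/\gamma,\quad\tau=\sqrt{1-c^2}/c,\quad T=\kappa\tau .$$
Then $1/\kappa=1+2\tau^2$, $2T^2=\kappa(1-\kappa)$ and $\frac58<\kappa\le c^2$. The hypotheses give
$$0.36\le\rho\le\frac{\kappa z}{2c}\le\frac z2\le\frac12.\tag{A.1}$$
Write $g=\Omega h+w$, with $w=(w_1,w_\perp)$ orthogonal to $h$. Then
$$\Omega=\frac\kappa{2\rho^2}\in[2,4],\qquad\|w\|\le\tau\Omega\rho=\frac T{2\rho}\le1.4T,\qquad|w_1|\le\frac\delta\rho\|w\|.$$
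Taking first components in $g=\Omega h+w$, we obtain
$$4\rho^2=z(2\kappa s+4\rho^2w_1),\qquad4\rho^2|w_1|\le2T\delta.\tag{A.2}$$

*Bounds for $s$.* By (A.2), $4\rho^2\le2\kappa s+2T\delta$. On the one hand, this gives
$$s\ge2\rho^2(1+2\tau^2)-\tau\delta\ge2\rho^2-\frac{\delta^2}{16\rho^2}\ge0.196+\frac{s^2}4,$$
so $s\ge\frac15$. On the other hand, it gives $4s^2-2\kappa s\le2T\delta-4\delta^2\le T^2/4$. As $\kappa^2+T^2=\kappa^2/c^2$, we get $s\le\kappa(1+c)/(4c)$.

*The left side of (2.1).* Since $\sigma=sz^2$ and $s(1+z)^2\le2$,
$$-2\sigma(1+s-\gamma)+\sigma^2=2sz(1-z)-s^2+s^2(1-z^2)^2\le2s(1-z)-s^2 .$$
Write $2\rho^2=4\rho^2-2s^2-2\delta^2$ and use (A.2). By (A.1), $2s(1-\kappa)\le2zT^2/c\le\frac94zT^2$. It follows that the left side of (2.1) is at most $2\kappa s-3s^2+S_j$, where
$$S_j=\tfrac94z(1-z)T^2-2\delta^2+4z\rho^2w_1+2Q_j .$$

We show that $S_j\le\frac32T^2$. We have $A=\nu\Delta-\frac14w_\perp$ with $\nu=1-\Omega/4\in[0,\frac12]$, and $\Delta\cdot w_\perp=-sw_1$. Hence
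$$\|A\|\le0.5\delta+0.35T,\qquad\|A\|^2-A\cdot\Delta\le(0.35T)^2+\tfrac s4\max\{-w_1,0\}.$$
Furthermore,
$$2Q_2=\tfrac{18}{17}\delta^2+\tfrac{20}{17}\big(\|A\|^2-A\cdot\Delta\big)+\tfrac{40}{153}\|A\|^2,$$
and $\frac5{17}s<4z\rho^2$ by (A.1). With (A.2), these facts give
$$\begin{aligned}
4z\rho^2w_1+2Q_1&\le2zT\delta+0.5\,\delta^2+0.7\,\delta T+0.245\,T^2,\\
4z\rho^2w_1+2Q_2&\le2zT\delta+1.13\,\delta^2+0.1\,\delta T+0.18\,T^2 .
\end{aligned}$$
Maximizing over $z$ shows that $\frac94z(1-z)T^2+2zT\delta\le\frac49\delta^2+\delta T+\frac9{16}T^2$. Therefore
$$\begin{aligned}
\tfrac32T^2-S_1&\ge1.055\,\delta^2-1.7\,\delta T+0.692\,T^2,\\
\tfrac32T^2-S_2&\ge0.425\,\delta^2-1.1\,\delta T+0.757\,T^2 .
\end{aligned}$$
Both quadratic forms have negative discriminant, so both are nonnegative. Thus the left side of (2.1) is at most
$$H(s)=2\kappa s-3s^2+\tfrac34\kappa(1-\kappa).$$

*Choice of $\theta$.* Let $\theta=\min\{\kappa(1-s),\frac43s\}$. The two expressions agree at $s_\kappa=3\kappa/(4+3\kappa)$.

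If $s\ge s_\kappa$, the right side of (2.1) is $\kappa(1-s)^2$. The polynomial
$$\kappa(1-s)^2-H(s)=(3+\kappa)s^2-4\kappa s+\tfrac14\kappa(1+3\kappa)$$
has discriminant $-3\kappa(1-\kappa)^2\le0$, so it is nonnegative.

If $\frac15\le s<s_\kappa$, we must show that
$$D(s)=\tfrac83s(1-s)-\frac{16s^2}{9\kappa}-H(s)\ge0 .$$
The function $D$ is concave, and $D(s_\kappa)\ge0$ by the previous case. Since $1/\kappa\le2.6-1.6\kappa$ on $[\frac58,1]$,
$$D(\tfrac15)=\tfrac{41}{75}-\tfrac{23}{20}\kappa+\tfrac34\kappa^2-\frac{16}{225\kappa}\ge0.361-1.037\kappa+0.75\kappa^2>0 .$$
Hence $D\ge0$ on $[\frac15,s_\kappa]$, and (2.1) follows. $\square$
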